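\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1.3in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\op}[1]{\lVert #1\rVert_2}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\Lp}[2]{\lVert #1\rVert_{L^{#2}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
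\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{\bf The Interpolation Peak in Shared Subspace Estimation and the Cost of Removing It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to pool many small regression problems is to fit each one by least squares and then combine the fits. Rui, Horel and Dahleh use this approach to estimate an $r$-dimensional subspace shared by $N$ linear systems in dimension $d$. Their error peaks when the number $T$ of observations per system is close to $d$. We show that no way of combining the fits removes this peak, and we determine its shape. At constant signal-to-noise ratio and for $2\le T\le 2d$, the minimax squared error has order $\min\{1,\frac{dr}{N\kappa}(1+\frac r\kappa)\}$, where $\kappa=\min\{T,|T-d|+1\}$. Their normalized estimator attains this rate. We then let each system add any $b$ bits about its design matrix. This adds $b/d$ to $|T-d|+1$, up to a squared logarithm, and $\Theta(d^2)$ bits are necessary and sufficient to remove the peak. The lower bound combines a multiscale decomposition of the score with a Brascamp--Lieb inequality on the rotation group.
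\end{abstract}

\section{Introduction}

Studies that draw on many small data sets often pool fitted models, because the underlying records stay with their owners. Suppose that each of $N$ systems holds $T$ observations
\begin{equation}\label{eq:model}
Y_i=X_i\beta_i+w_i,\qquad X_i\in\R^{T\times d},\quad i\in[N],
\end{equation}
and that the parameters $\beta_i$ lie in an unknown subspace of dimension $r$. Rui, Horel and Dahleh \cite{rhd} propose a three-step method for this problem. It computes the least squares fits $\hat\beta_i=X_i^\dagger Y_i$, estimates the subspace from their principal components, and refits each system inside the estimate.

The method has a weak spot at the interpolation threshold $T=d$, where $X_i$ is badly conditioned. Two remedies are offered in \cite{rhd}: normalize the fits, or discard those whose design has a very small singular value. The simulations there still show a peak for both. The error bound, proved only for the second remedy, asks for about $d^3r^2$ systems at $T=d$, against $d$ systems at $T=d/2$ or $T=2d$. The best trade-off between $N$ and $T$ is left open.

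There are reasons to hope that a better second step would remove the peak. The worst fits come from rare designs, which can be recognized and given little weight. Most of the error of a typical fit lies along a few singular vectors of its design. And nothing at all is lost if $X_i^\T X_i$ accompanies the fit, since the pair determines $X_i^\T Y_i$. This raises two questions. How well can an arbitrary second step do with the fits? How much must it be told about the designs to do better?

We answer both in terms of an effective number of observations per system. At constant signal-to-noise ratio, a fit accompanied by the best $b$-bit description of its design is worth
\[
\min\Big\{T,\ |T-d|+1+\frac bd\Big\}
\]
raw observations. The upper and lower bounds agree up to constants when $b=0$, and up to a squared logarithm multiplying $b$ in general. Thus a fit computed from $d$ observations is worth no more, up to a constant, than a fit computed from two. Without side information, the requirement $d^3r^2$ can be lowered to $dr^2$ and no further, although order $r$ systems suffice with raw data. Closing the remaining gap takes a constant number of bits for every entry of the design.

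\subsection{Related Work}

\paragraph{Shared subspace estimation.}
Moment estimators for \eqref{eq:model} are analyzed in \cite{tjj,duchi}. Niu, Su, Xu and Yang \cite{niu} identify the rate from raw data up to logarithms, at constant noise and for well-spread parameters. Cai, Chakraborty and Kpotufe \cite{cck} develop sharp and near-sharp rates for a wider family of multitask models. Lower bounds for raw data cannot detect a loss caused by fitting each system separately.

\paragraph{Double descent.}
The risk of a single minimum-norm fit diverges at $T=d$ \cite{bhx,hmrt}. That is a statement about one loss and one estimator. We bound the information in the fit, which limits every later use of it.

\paragraph{Combining fitted models.}
For a common parameter, Dobriban and Sheng \cite{ds} compute the efficiency of weighted averages of least squares fits and show that it vanishes as the local sample size approaches the dimension. With full covariance matrices, combining fits loses no asymptotic efficiency \cite{lz}. Model merging uses cheaper substitutes, such as the diagonal of the Fisher matrix \cite{mr}. Our lower bounds cover every combining rule and every substitute of a given length.

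\paragraph{Communication constraints.}
Bounding the Fisher information of a message and then applying the van Trees inequality \cite{gl} is the strategy of Barnes, Han and \"Ozg\"ur \cite{bho}. Section~\ref{sec:compare} explains why a bound of their type loses a factor $d$ here. Our replacement rests on the inequality of Barthe, Cordero-Erausquin, Ledoux and Maurey \cite{bclm}, which extends one of Carlen, Lieb and Loss \cite{cll}. The idea that a short message says little about how a vector sits relative to a random subspace also underlies \cite{kr}.

\section{Preliminaries}

\subsection{General notations}
We write $[N]=\{1,\dots,N\}$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive universal constants. The Euclidean norm is $|x|$. A matrix has spectral norm $\op A$, Frobenius norm $\fro A$ and pseudoinverse $A^\dagger$, and $\ip AM=\tr(A^\T M)$. For a set of indices $J$, the vector $x_J$ agrees with $x$ on $J$ and vanishes elsewhere.

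\subsection{Subspaces}
The orthogonal projection onto a subspace $\cB$ is $P_\cB$. If $\hat\cB$ and $\cB$ have the same dimension, then $\sin\Theta(\hat\cB,\cB)$ has the same spectral and Frobenius norms as $(I-P_\cB)P_{\hat\cB}$. We use the Davis--Kahan theorem in the following form. If $\Sigma=\lambda P_\cB+\mu I$ with $\lambda>0$, and $\hat\cB$ is a leading eigenspace of a symmetric matrix $\hat\Sigma$, then
\begin{equation}\label{eq:dk}
\op{\sin\Theta(\hat\cB,\cB)}\le 2\op{\hat\Sigma-\Sigma}/\lambda.
\end{equation}

\subsection{Random variables}
For a random vector, $\Lp xp=(\E|x|^p)^{1/p}$. We use the following standard facts \cite{vershynin}. A uniform unit vector in $\R^q$ is sub-Gaussian with variance proxy $C/q$. For $\delta\le1$, the unit sphere of $\R^q$ has a $\delta$-net of size at most $(3/\delta)^q$. If $G$ has $b$ independent $\cN(0,\Sigma)$ columns, then Chevet's inequality and Gaussian concentration give, for $p\ge1$,
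\begin{equation}\label{eq:chevet}
(\E\op G^p)^{1/p}\lesssim\sqrt{\tr\Sigma}+\sqrt{(b+p)\op\Sigma}.
\end{equation}

\section{Model}

We work with the Gaussian instance of the model in \cite{rhd}, so our lower bounds also apply to their sub-Gaussian class. Let $d\ge2r$, and let $B\in\R^{d\times r}$ be an orthonormal basis of the unknown subspace $\cB$. In \eqref{eq:model}, the entries of $X_i$ are standard normal and
\[
\beta_i=B\phi_i,\qquad \phi_i\sim\cN(0,I_r/r),\qquad w_i\sim\cN(0,\sigma^2I_T),\qquad 0<\sigma\le1.
\]
The entries of the designs, the $\phi_i$ and the $w_i$ are all independent. Since $\E|\beta_i|^2=1$, the signal-to-noise ratio is $\sigma^{-2}$. Throughout,
\[
n=\min\{T,d\},\qquad k=|T-d|+1.
\]

Let $b\ge0$ be an integer. In a \emph{$b$-bit scheme}, system $i$ computes a summary $Z_i\in\{0,1\}^b$ from $X_i$ and a public random seed, and reports
\[
R_i=\big(\hat\beta_i,\ X_iX_i^\T,\ Y_i-X_i\hat\beta_i,\ Z_i\big),\qquad \hat\beta_i=X_i^\dagger Y_i.
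\]
The first three entries are exact and cost nothing. The matrix $X_iX_i^\T$ gives all singular values of the design, but not its right singular vectors. The $r$-dimensional estimate $\hat\cB$ is any measurable function of the reports and the seed. Define
\[
\cR_b=\inf_{\text{$b$-bit schemes}}\ \sup_{\cB}\ \E\op{\sin\Theta(\hat\cB,\cB)}^2 .
\]
Both subspace estimators of \cite{rhd} are $0$-bit schemes. So are all reweightings by condition numbers or residuals, robust versions of PCA, and maximum likelihood from the fits.

The summary describes the design, as a covariance matrix attached to a published fit does, and it may not depend on the responses. A system that reports a vector such as $X_i^\T Y_i$ has changed the first step, and moment estimators of that kind have no peak \cite{niu}.

\section{Three-Step Estimator with Design Summaries}

Algorithm~\ref{alg} gives the subspace estimate used in our upper bound. For $\ell=0$ it is exactly the normalized estimator of \cite{rhd}. Their third step, which refits each system inside $\hat\cB$, can follow unchanged.

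\begin{algorithm}[ht]
\caption{Subspace estimation from fits and weak directions}\label{alg}
\begin{algorithmic}[1]
\Require Samples $(X_i,Y_i)$; rank $r$; an integer $0\le\ell<n$; independent uniform orthogonal matrices $Q_i\in\R^{d\times d}$ (the seed); for $j\in[\ell]$, a $(j/\ell)$-net $\mathcal M_j$ of the unit sphere with at most $(3\ell/j)^d$ points.
\Ensure Estimated subspace $\hat\cB$.
\For{$i\in[N]$}
\State $\hat\beta_i\gets X_i^\dagger Y_i$
\For{$j\in[\ell]$}
\State $v\gets$ right singular vector of $X_iQ_i$ for its $j$th smallest nonzero singular value
\State $\tilde v_{ij}\gets$ a point of $\mathcal M_j$ nearest to $v$ \Comment{Design summary}
\EndFor
\State $\cW_i\gets Q_i\spn(\tilde v_{i1},\dots,\tilde v_{i\ell})$
\State $u_i\gets(I-P_{\cW_i})\hat\beta_i/|(I-P_{\cW_i})\hat\beta_i|$ \Comment{Projection and normalization}
\EndFor
\State $\hat\cB\gets$ span of the top $r$ eigenvectors of $\sum_iu_iu_i^\T$
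\end{algorithmic}
\end{algorithm}

\paragraph{Choice of precision.}
At $T=d$, the noise in the fit has variance about $\sigma^2d/j^2$ along the $j$th weakest direction. Projecting out an approximation of that direction with error $j/\ell$ leaves variance $\sigma^2d/\ell^2$. The total variance then falls to about $\sigma^2d/\ell$, as if the system had $\ell$ more observations.

\paragraph{Length of the summary.}
Since $\ell!\ge(\ell/e)^\ell$, there are at most $\prod_{j\le\ell}(3\ell/j)^d\le(3e)^{d\ell}$ possible summaries. So $4d\ell$ bits suffice.

\section{Results}

\subsection{Sample complexity}

Define the effective sample size and the corresponding rate by
\[
\kappa(b)=\frac1{\sigma^2}\min\Big\{T,\ k+\frac bd\Big\},\qquad
\rho(\kappa)=\min\Big\{1,\ \frac{dr}{N\kappa}\Big(1+\frac r\kappa\Big)\Big\}.
\]
Let $b^+=b\log^2(e+d^2/b)$, with $b^+=0$ when $b=0$.

\begin{theorem}\label{thm:lower}
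For all $N,T\ge1$ and $b\ge0$, we have $\cR_b\gtrsim\rho(\kappa(b^+))$. The same bound holds for the smaller loss $\fro{\sin\Theta}^2/r$.
\end{theorem}

\begin{theorem}\label{thm:upper}
For all $N\ge1$, $T\ge2$ and $b\ge0$, Algorithm~\ref{alg} with a suitable $\ell\le b/(4d)$ satisfies
\[
\E\op{\sin\Theta(\hat\cB,\cB)}^2\lesssim\rho\big(\min\{\kappa(b),n\}\big).
\]
\end{theorem}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}. The bounds match, up to the difference between $b$ and $b^+$, whenever $\kappa(b)\lesssim n$. At $T=d$ and $b=0$ this covers all $d^{-1/2}\le\sigma\le1$. At constant noise it covers the whole peak.

\begin{corollary}\label{cor:peak}
Let $\sigma=1$ and $2\le T\le2d$.
\begin{enumerate}
\item We have $\cR_0\asymp\rho(\min\{T,|T-d|+1\})$, and the normalized estimator of \cite{rhd} attains this rate.
\item Let $T=d$. Then $\cR_{d^2}\lesssim r/N$. Conversely, for each $K$ there is $c_K>0$ such that, for large $d$, having $\cR_b\le Kr/N$ for all $N$ requires $b\ge c_Kd^2$.
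\end{enumerate}
\end{corollary}

For the converse, Theorem~\ref{thm:lower} with large $N$ gives $1+b^+/d\gtrsim d/K$, and $x\log^2(e+1/x)\to0$ as $x\to0$. The other statements follow by substitution. The condition $T\ge2$ is needed for the normalized estimator: at $T=1$ the matrix $u_iu_i^\T$ does not depend on $Y_i$.

As an example, suppose that $T=d$ and each system sends its $d$ standard errors, or the diagonal of $X_i^\T X_i$, with $O(\log d)$ bits per number. Its $d$ observations are then worth at most $O(\log^3d)$.

\subsection{Information in a least squares fit}

At unit noise, the score of one system with respect to its parameter is $X^\T w$. The score of a report is the conditional expectation of this vector. Since $\hat\beta=X^\dagger X\beta+X^\dagger w$, the next theorem bounds the information in every report. It is the main step toward Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:info}
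Let $X\in\R^{T\times d}$ and $w\in\R^T$ have independent standard normal entries, and let $Z$ be a function of $X$ with at most $2^b$ values. Let $\cG$ be the $\sigma$-field generated by $XX^\T$, $w$, $X^\dagger X$, $X^\dagger w$ and $Z$. Then
\[
\Lp{\E[X^\T w\mid\cG]}4^2\lesssim\min\{dT,\ dk+b^+\}.
\]
\end{theorem}

To see the mechanism, take $T=d$ and $b=0$. By symmetry, only the component of $X^\T w$ along $X^{-1}w$ survives the conditioning. Its squared length is $|w|^4/|X^{-1}w|^2$, of order $d$, while the whole score has squared length of order $d^2$.

A summary can help to predict the rest of the score. It is written before $w$ is known, so its bits must serve many directions at once. The difficulty is that $X^{-1}w$ is concentrated on a few singular vectors, which the summary can anticipate. In Appendix~\ref{app:info} we split the score into dyadic scales. The piece at scale $\ell$ has variance about $\ell$ per coordinate. Once the $\ell$ weakest singular vectors are revealed, it still has mean zero, and both it and the remaining error of the fit are spread over at least order $\ell$ directions. This spread divides the value of each bit by $\ell$, so every scale gains only $O(b)$ from the summary.

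\subsection{Comparison with related work}\label{sec:compare}

The table gives the order of $N\varepsilon^2$ at which subspace error $\varepsilon$ is reached, for $\sigma=1$ and $\varepsilon$ below a small constant.
\begin{center}
\begin{tabular}{l|cccc}
 & $T=2$ & $T=d/2$ & $T=d$ & $T=2d$\\ \hline
Guarantee in \cite{rhd} (constant probability) & $d^5$ & $d$ & $d^3r^2$ & $d$\\
Optimum from fits (Corollary~\ref{cor:peak}) & $dr^2$ & $r$ & $dr^2$ & $r$\\
Optimum from raw data & $dr^2$ & $r$ & $r$ & $r$
\end{tabular}
\end{center}
The last row is the rate $\rho(T)$, found up to logarithms in \cite{niu}. At $T=d$, our lower bound for fits exceeds it by a factor $dr$. For $2\le T\le d/2$, the normalized estimator attains it without logarithms.

Bounds of the type in \cite{bho} allow each bit as much Fisher information as one coordinate of the score, which is about $d$ here. They become vacuous at $b\approx d$. Theorem~\ref{thm:info} allows each bit only a squared logarithm, and remains informative until $b\approx d^2$.

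\subsection{Estimation of a common parameter}

Theorem~\ref{thm:info} does not involve the subspace, so it also applies to one-shot distributed regression.

\begin{corollary}\label{cor:common}
Suppose that all $\beta_i$ in \eqref{eq:model} equal one unknown $\beta\in\R^d$. Every estimator $\tilde\beta$ computed from the reports of a $b$-bit scheme satisfies $\sup_\beta\E|\tilde\beta-\beta|^2\gtrsim d/(N\kappa(b^+))$.
\end{corollary}

For $T\ge d+2$, the plain average of the fits has risk $\sigma^2d/(N(T-d-1))$. Hence no nonlinear rule improves on averaging by more than a constant factor unless $b^+$ is much larger than $d(T-d)$.

\section{Conclusion}

The peak observed in \cite{rhd} reflects information lost in the first step. At constant noise and for $2\le T\le2d$, normalizing the fits is already optimal up to constants, and each lost observation costs about $d$ bits of design information to recover.

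Our bounds leave two gaps. We do not know whether the squared logarithm in $b^+$ can be removed. Also, Theorem~\ref{thm:upper} stops improving once $\kappa(b)$ exceeds $n$, so we have not determined $\cR_b$ at very small noise or for $T\gg d$.

\begin{thebibliography}{99}\small
\bibitem{rhd} M.~Rui, T.~Horel, and M.~Dahleh, ``Estimation of models with limited data by leveraging shared structure,'' arXiv:2310.02864, 2023.
\bibitem{tjj} N.~Tripuraneni, C.~Jin, and M.~Jordan, ``Provable meta-learning of linear representations,'' in \emph{ICML}, 2021.
\bibitem{duchi} J.~Duchi, V.~Feldman, L.~Hu, and K.~Talwar, ``Subspace recovery from heterogeneous data with non-isotropic noise,'' in \emph{NeurIPS}, 2022.
\bibitem{niu} X.~Niu, L.~Su, J.~Xu, and P.~Yang, ``Learning with shared representations: Statistical rates and efficient algorithms,'' arXiv:2409.04919, 2024.
\bibitem{cck} T.~Cai, A.~Chakraborty, and S.~Kpotufe, ``The geometry of multitask learning: Sharp rates for shared subspace estimation,'' arXiv:2610.40713, 2026.
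\bibitem{bhx} M.~Belkin, D.~Hsu, and J.~Xu, ``Two models of double descent for weak features,'' \emph{SIAM J. Math. Data Sci.}, vol.~2, 2020.
\bibitem{hmrt} T.~Hastie, A.~Montanari, S.~Rosset, and R.~J. Tibshirani, ``Surprises in high-dimensional ridgeless least squares interpolation,'' \emph{Ann. Statist.}, vol.~50, 2022.
\bibitem{ds} E.~Dobriban and Y.~Sheng, ``Distributed linear regression by averaging,'' \emph{Ann. Statist.}, vol.~49, 2021.
\bibitem{lz} D.~Y. Lin and D.~Zeng, ``On the relative efficiency of using summary statistics versus individual-level data in meta-analysis,'' \emph{Biometrika}, vol.~97, 2010.
\bibitem{mr} M.~Matena and C.~Raffel, ``Merging models with Fisher-weighted averaging,'' in \emph{NeurIPS}, 2022.
\bibitem{gl} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.
\bibitem{bho} L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.
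\bibitem{bclm} F.~Barthe, D.~Cordero-Erausquin, M.~Ledoux, and B.~Maurey, ``Correlation and Brascamp--Lieb inequalities for Markov semigroups,'' \emph{Int. Math. Res. Not.}, 2011.
\bibitem{cll} E.~Carlen, E.~Lieb, and M.~Loss, ``A sharp analog of Young's inequality on $S^N$ and related entropy inequalities,'' \emph{J. Geom. Anal.}, vol.~14, 2004.
\bibitem{kr} B.~Klartag and O.~Regev, ``Quantum one-way communication can be exponentially stronger than classical communication,'' in \emph{STOC}, 2011.
\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{muirhead} R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{hmt} N.~Halko, P.-G. Martinsson, and J.~A. Tropp, ``Finding structure with randomness,'' \emph{SIAM Review}, vol.~53, 2011.
\bibitem{wei} F.~Wei, ``Upper bound for intermediate singular values of random matrices,'' \emph{J. Math. Anal. Appl.}, vol.~445, 2017.
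\end{thebibliography}

\appendix

\section{Uniform distribution on the rotation group}

In this section, $O$ is uniform on $SO(q)$ with $q\ge3$, and $b\ge1$. The first lemma is from \cite{bclm}. We recall its heat flow proof.

\begin{lemma}\label{lem:bl}
Let $E_1,\dots,E_b$ be subspaces of $\R^q$ with $\sum_iP_{E_i}\preceq\Lambda I$, where $\Lambda\ge1$. Let $f_i(O)\ge0$ be bounded and depend only on the restriction of $O$ to $E_i$. Then $\E\prod_if_i\le\prod_i\Lp{f_i}{2\Lambda}$.
\end{lemma}

\begin{proof}
We may assume that each $f_i$ is bounded away from zero. Put $p=2\Lambda$ and $h_i=e^{t\Delta}f_i^p$, where $\Delta$ is the Laplacian of the Frobenius metric. This metric is bi-invariant, so $h_i$ still depends only on the restriction to $E_i$. Write $\nabla\log h_i=OA_i$ with $A_i$ skew-symmetric. Then $(I-P_{E_i})A_i(I-P_{E_i})=0$. For $A=\sum_iA_i$, it follows that
\[
\fro A^2=\sum_i\ip{A_i}A\le\sqrt2\sum_i\fro{A_i}\fro{P_{E_i}A}\le\sqrt p\,\fro A\Big(\sum_i\fro{A_i}^2\Big)^{1/2}.
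\]
Using $\partial_t\log h_i=\Delta\log h_i+\fro{A_i}^2$ and integrating by parts,
\[
\frac{\mathrm d}{\mathrm dt}\E\prod_ih_i^{1/p}=\E\Big[\Big(\frac1p\sum_i\fro{A_i}^2-\frac1{p^2}\fro A^2\Big)\prod_ih_i^{1/p}\Big]\ge0.
\]
The limits $t\to0$ and $t\to\infty$ are the two sides of the claim.
\end{proof}

The next lemma says that $b$ bits about $O$, together with the image of one random vector, reveal little about the image of an orthogonal vector.

\begin{lemma}\label{lem:predict}
Let $Z$ be a function of $O$ with at most $2^b$ values, and let $w$ be independent of $O$. Let $x,y\in\R^q$ be functions of $w$ that are always either orthonormal or both zero. For independent copies $(x_i,y_i)$, put $\Lambda=\max\{1,\op{\sum_{i\le b}(x_ix_i^\T+y_iy_i^\T)}\}$. Then
\[
\Lp{\E[Oy\mid w,Ox,Z]}4^2\lesssim\Lp\Lambda{2b}/q.
\]
\end{lemma}

\begin{proof}
Let $F_z(w,Ox)$ be the unit vector along the conditional expectation when $Z=z$, or zero if it vanishes or is undefined. Put
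\[
\Gamma_z(w,O)=\ip{F_z(w,Ox)}{Oy},\qquad H_z(O)=\E_w\Gamma_z(w,O)^4.
\]
The norm of the conditional expectation is $\E[\Gamma_Z\mid w,Ox,Z]$. By Jensen's inequality and the independence of $w$ and $O$, its fourth moment is at most
\[
\E\Gamma_Z^4\le\E\max_zH_z\le\Big(\sum_z\E H_z^b\Big)^{1/b}\le2\max_z(\E H_z^b)^{1/b}.
\]
Fix $z$ and $w$, with $x\neq0$. Given $Ox$, the vector $Oy$ is uniform on the unit sphere of $(Ox)^\perp$. Hence $(\E_O|\Gamma_z|^p)^{2/p}\lesssim p/q$ for $p\ge1$, and this is trivial if $x=0$. Moreover $\Gamma_z(w,\cdot)$ depends only on the restriction of $O$ to $\spn(x,y)$. Applying Lemma~\ref{lem:bl} for fixed copies $w_1,\dots,w_b$ gives
\[
\E H_z^b=\E_{w_1,\dots,w_b}\E_O\prod_{i\le b}\Gamma_z(w_i,O)^4\le\E(C\Lambda/q)^{2b}.\qedhere
\]
\end{proof}

\section{Gaussian designs}

\begin{lemma}\label{lem:law}
For one system, $(X^\dagger X,X^\dagger w)$ has the law of $(\Pi,\sigma\Pi g/\chi_k)$. Here $\Pi$ is a uniform projection of rank $n$, $g\sim\cN(0,I_d)$, $\chi_k^2$ is chi-squared with $k$ degrees of freedom, and the three are independent.
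\end{lemma}

\begin{proof}
Multiplying $X$ on the right by an independent uniform orthogonal matrix preserves its law. So $X^\dagger X$ is uniform, the direction of $X^\dagger w$ is uniform in its range, and this pair is independent of $|X^\dagger w|$. Also, $|X^\dagger w|^2$ has the law of $\sigma^2z^\T W^{-1}z$, where $z\sim\cN(0,I_n)$ and $W$ is an independent $n\times n$ Wishart matrix with $\max\{T,d\}$ degrees of freedom. The ratio $|z|^2/(z^\T W^{-1}z)$ is $\chi_k^2$ and independent of $z$ \cite[Thm.~3.2.12]{muirhead}.
\end{proof}

Let $s_1\le\dots\le s_d$ be the square roots of the eigenvalues of $X^\T X$, and let $\tilde s_1\le\dots\le\tilde s_n$ be the nonzero ones. At most $k-1$ vanish, so $s_j\ge\tilde s_{j-k+1}$ for $j\ge k$.

\begin{lemma}\label{lem:sv}
Let $T\le2d$ and $\tau\ge1$. Then
\begin{align}
\P\big[\tilde s_j< cj/(\tau\sqrt d)\big]&\le\tau^{-(j-1)}&&\text{for }5\le j\le n,\label{eq:svlow}\\
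\P\big[s_j>C\tau j/\sqrt d\,\big]&\le e^{-c\tau j}&&\text{for }k\le j\le d/2.\label{eq:svup}
\end{align}
\end{lemma}

\begin{proof}
A standard Gaussian $(q+p)\times q$ matrix $G$ with $p\ge4$ satisfies $\P[\op{G^\dagger}\ge e\tau\sqrt{q+p}/(p+1)]\le\tau^{-p}$ \cite[Prop.~10.4]{hmt}. Let $G$ consist of the first $n-j+1$ columns of whichever of $X,X^\T$ is tall. Then $p=k+j-2\ge j-1$, and $\tilde s_j\ge1/\op{G^\dagger}$ by the Courant--Fischer theorem. This proves \eqref{eq:svlow}.

For a standard Gaussian $d\times d$ matrix, the $j$th smallest singular value $s_j'$ exceeds $C\tau j/\sqrt d$ with probability at most $e^{-c\tau j}$ \cite{wei}. Such a mat	rix is obtained from $X$ by adding or deleting $k-1$ rows. Interlacing gives $s_j\le s'_{j+k-1}\le s'_{2j}$, which proves \eqref{eq:svup}.
\end{proof}

\section{Proof of Theorem~\ref{thm:info}}\label{app:info}

Jensen's inequality gives the bound $\Lp{X^\T w}4^2\lesssim dT$. Put $\ell_0=\max\{100k,\lceil b/d\rceil\}$, and let $c_0\le1/8$ be a universal constant, fixed in Lemma~\ref{lem:good}. If $\ell_0>c_0d$, then $T\le d+k\lesssim k+b/d$ and we are done. So assume $\ell_0\le c_0d$, which implies $T\le2d$.

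Let $L$ be the largest integer with $2^L\ell_0\le c_0d$. Set $\ell_t=2^t\ell_0$ for $0\le t\le L$, set $\ell_{L+1}=d$, and let $J_t=(\ell_t,\ell_{t+1}]$, an interval of integers. Note that $J_t$ has $O(\ell_t)$ elements.

By rotation invariance, we may realize $X=UDV^\T$ with $D=\mathrm{diag}(s_1,\dots,s_d)$ and with $V$ uniform on $SO(d)$, independent of $(U,D)$. The columns of $U$ with $s_j>0$ are orthonormal, and the others are zero. Put $g=U^\T w$, whose nonzero coordinates are standard normal and independent of $(U,D,V)$. Then
\[
X^\T w=V\psi,\qquad X^\dagger w=V\xi,\qquad\text{where }\psi=Dg,\quad\xi=D^\dagger g.
\]
For $0\le t\le L$, define
\[
\xi^t=\xi_{(\ell_t,d]},\qquad\gamma_t=\frac{|g_{(\ell_t,d]}|^2}{|\xi^t|^2},\qquad
\omega_t=\psi_{J_t}-\gamma_t\xi^t+\gamma_{t+1}\xi^{t+1},
\]
with $\gamma_{L+1}=0$ and $\xi^{L+1}=0$. The sum telescopes:
\begin{equation}\label{eq:decomp}
\psi=\psi_{[\ell_0]}+\gamma_0\xi^0+\sum_{t=0}^L\omega_t.
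\end{equation}
The vector $\omega_t$ is supported on $(\ell_t,d]$, and
\begin{equation}\label{eq:orth}
\ip{\omega_t}{\xi^t}=|g_{J_t}|^2-|g_{(\ell_t,d]}|^2+|g_{(\ell_{t+1},d]}|^2=0.
\end{equation}
We have $|\psi_J|\le s_d|g_J|$ and $\gamma_t|\xi^t|\le s_{2\ell_t}|g|^2/|g_{(\ell_t,2\ell_t]}|$. Since $\ell_t\ge100$, the reciprocal of the last denominator has $L^{16}$ norm $O(\ell_t^{-1/2})$. So \eqref{eq:chevet}, \eqref{eq:svup} and H\"older's inequality give
\begin{equation}\label{eq:crude}
\Lp{\psi_{[\ell_0]}+\gamma_0\xi^0}8\lesssim\sqrt{d\ell_0},\qquad\Lp{\omega_t}8\lesssim\sqrt{d\ell_t}.
\end{equation}

Fix $t$ and write $\ell=\ell_t$. Let $\mathcal A_t$ be the event that both of the following hold.
\begin{itemize}
\item[(a)] $s_j\ge c_1j/\sqrt d$ for all $j>\ell$, $\ s_{4\ell}\le C_1\ell/\sqrt d$, and $s_d\le C_1\sqrt d$.
\item[(b)] $|\xi^t|^2\le4d/(c_1^2\ell)$, and $|g_J|^2$ is within a factor $2$ of its mean for each of $J=(\ell,2\ell]$, $(2\ell,4\ell]$, $(\ell,d]$.
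\end{itemize}

\begin{lemma}\label{lem:good}
For suitable $c_1,C_1,c_0$, we have $\P[\mathcal A_t^c]\lesssim e^{-c\ell}$, and on $\mathcal A_t$,
\[
|\xi^t|^2\asymp d/\ell,\qquad\gamma_t+\gamma_{t+1}\lesssim\ell,\qquad|\omega_t|^2\asymp d\ell.
\]
\end{lemma}

\begin{proof}
The probability bound for (a) follows from Lemma~\ref{lem:sv}, a union bound over $j$, and concentration of $\op X$. Given $D$ satisfying (a), the Gaussian vector $\xi^t$ has covariance of trace at most $d/(c_1^2\ell)$ and norm at most $d/(c_1\ell)^2$. Gaussian concentration then gives the bound for (b).

On $\mathcal A_t$, both $|\xi_{(\ell,2\ell]}|^2$ and $|\xi_{(2\ell,4\ell]}|^2$ are at least $d/(2C_1^2\ell)$, and $d/4\le|g_{(\ell,d]}|^2\le2d$. This gives the first two claims, the bound $|\omega_t|^2\lesssim d\ell$, and $\gamma_t\ge c_1^2\ell/16$. For $j\in(\ell,2\ell]$ we have $(\omega_t)_j=(s_j^2-\gamma_t)\xi_j$ and $s_j^2\le C_1^2c_0\ell$. Choosing $c_0\le c_1^2/(32C_1^2)$ makes $s_j^2\le\gamma_t/2$. Hence $|\omega_t|\ge\frac12\gamma_t|\xi_{(\ell,2\ell]}|\gtrsim\sqrt{d\ell}$.
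\end{proof}

Let $\cG_t$ be generated by $U$, $D$, $w$, $Z$, $V\xi^t$ and the first $\ell_t$ columns of $V$. These determine $X^\dagger w$ and the kernel of $X$, so $\cG\subseteq\cG_t$.

\begin{lemma}\label{lem:scale}
We have $\Lp{\mathbf 1_{\mathcal A_t}\E[V\omega_t\mid\cG_t]}4^2\lesssim\ell_t+b$.
\end{lemma}

\begin{proof}
We may assume $b\ge1$. Condition on $U$, on a value of $D$ satisfying (a), and on the first $\ell$ columns of $V$. The remaining columns are $V_0O$, where $V_0$ is a fixed orthonormal frame and $O$ is uniform on $SO(d-\ell)$. Now $Z$ is a function of $O$, while $\xi^t$, $\omega_t$ and $\mathcal A_t$ depend only on the independent vector $w$. Identify vectors supported on $(\ell,d]$ with vectors of $\R^{d-\ell}$. By \eqref{eq:orth}, Lemma~\ref{lem:predict} applies to
\[
x=\mathbf 1_{\mathcal A_t}\,\xi^t/|\xi^t|,\qquad y=\mathbf 1_{\mathcal A_t}\,\omega_t/|\omega_t|.
\]
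By Lemma~\ref{lem:good}, $x$ and $y$ are linear combinations, with bounded random coefficients, of the Gaussian vectors
\[
\sqrt{\ell/d}\;\xi^t,\qquad\sqrt{\ell/d}\;\xi^{t+1},\qquad\psi_{J_t}/\sqrt{d\ell}.
\]
By (a), each has covariance of trace $O(1)$ and norm $O(1/\ell)$. Multiplying the columns of a matrix by bounded scalars increases its spectral norm by at most a constant factor. Thus \eqref{eq:chevet} with $p=4b$ gives $\Lp\Lambda{2b}\lesssim1+b/\ell$. Since $|\omega_t|^2\lesssim d\ell$ on $\mathcal A_t$, the squared conditional $L^4$ norm is at most
\[
Cd\ell\cdot\frac{1+b/\ell}{d-\ell}\lesssim\ell+b.
\]
This bound is uniform in the conditioning.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
The event $\mathcal A_t$ is $\cG_t$-measurable. By \eqref{eq:crude} and Lemma~\ref{lem:good}, $\Lp{\mathbf 1_{\mathcal A_t^c}\omega_t}4\lesssim\sqrt{d\ell_t}\,e^{-c\ell_t}$. Apply the triangle inequality to \eqref{eq:decomp}, and use Jensen's inequality to replace $\cG$ by $\cG_t$ in term $t$. We obtain
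\[
\Lp{\E[X^\T w\mid\cG]}4\lesssim\sqrt{d\ell_0}+\sum_{t=0}^L\Big(\sqrt{\ell_t}+\sqrt b+\sqrt{d\ell_t}\,e^{-c\ell_t}\Big)\lesssim\sqrt{d\ell_0}+(L+1)\sqrt b.
\]
Finally, $d\ell_0\lesssim dk+b$, and $L+1\lesssim\log(e+d^2/b)$ when $b\ge1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $B$ be a uniformly random orthonormal frame, and put $P=BB^\T$. It suffices to bound the average risk for each fixed seed. Define
\[
S_i=X_i^\T w_i\phi_i^\T/\sigma^2,\qquad\bar S_i=\E[S_i\mid B,R_i].
\]
We first prove a form of the van Trees inequality for this prior.

\begin{lemma}\label{lem:vt}
Let $\cL=\fro{\sin\Theta(\hat\cB,\cB)}^2$. If $\E\fro{\bar S_i}^2\le\mathcal I$ for all $i$, then
\[
\E\cL/r\ge\min\{1/4,\ d^2r/(16N\mathcal I)\}.
\]
\end{lemma}

\begin{proof}
Write $\hat P=P_{\hat\cB}$ and $M=(I-P)\hat PP$. For skew-symmetric $A$, replacing $B$ by $e^{tA}B$ preserves the prior, so it preserves $\E\ip AM$. Write this expectation as an integral against the Gaussian density of the responses given $B$, the $X_i$ and the $\phi_i$. Differentiating at $t=0$ gives
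\begin{equation}\label{eq:ibp}
\E\ip A{\partial_AM}+\E\Big[\ip AM\sum_i\ip A{S_iB^\T}\Big]=0,
\end{equation}
where $\partial_AP=AP-PA$ and $\hat P$ is held fixed.

Sum \eqref{eq:ibp} over $A=e_je_l^\T-e_le_j^\T$ with $j<l$. Since $M^\T B=0$, the second terms add up to $\E\ip{MB}{\sum_iS_i}$. The sum $\sum_A\ip A{\partial_AM}$ does not depend on the orthonormal basis, so we evaluate it in one adapted to $\cB$. A pair with $e_j\perp\cB$ and $e_l\in\cB$ contributes $\hat P_{jj}-\hat P_{ll}$, and the other pairs contribute zero. The total is $r\cL-(d-r)(r-\cL)$. Therefore
\[
r(d-r)-d\,\E\cL=\E\Big\langle MB,\sum_iS_i\Big\rangle=\E\Big\langle MB,\sum_i\bar S_i\Big\rangle\le\sqrt{\E\cL\cdot N\mathcal I}.
\]
Here we used that $MB$ is a function of $B$ and the reports, that $\fro{MB}^2\le\cL$, and that given $B$ the systems are independent with $\E[\bar S_i\mid B]=0$. If $\E\cL\le r/4$, the left side is at least $dr/4$.
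\end{proof}

\begin{lemma}\label{lem:fisher}
With $\kappa=\kappa(b^+)$, we have $\E\fro{\bar S_i}^2\lesssim d\kappa\min\{1,\kappa/r\}$.
\end{lemma}

\begin{proof}
Drop the index $i$ and let $m=\E[X^\T w\mid\cG]/\sigma^2$, with $\cG$ as in Theorem~\ref{thm:info}. That theorem gives $\Lp m4^2\lesssim d\kappa$. The pair $(X,w)$ is independent of $(B,\phi)$, and $R$ is determined by $\cG$, $B$ and $\phi$. Writing $\E'=\E[\,\cdot\mid B,R]$, we get $\bar S=\E'[m\phi^\T]$. Hence $\E\fro{\bar S}^2\le\E|m|^2\,\E|\phi|^2\lesssim d\kappa$.

For the second bound, put $a=\op{\E'[\phi\phi^\T]}$. The Cauchy--Schwarz inequality, applied to each row, gives $\fro{\bar S}^2\le a\,\E'|m|^2$. Given $(B,X,Y)$, the vector $\phi$ is Gaussian and the gradient of its log-density is $B^\T X^\T w/\sigma^2-r\phi$. Integrating by parts and then applying $\E'$ gives
\[
r\,\E'[\phi\phi^\T]=I+B^\T\bar S=I+\E'[B^\T m\phi^\T].
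\]
Thus $ra\le1+(a\,\E'|B^\T m|^2)^{1/2}$, which implies $a\le2/r+\E'|B^\T m|^2/r^2$. As $B$ is uniform and independent of $m$, we have $\Lp{B^\T m}4^2\le\sqrt3\,(r/d)\Lp m4^2$. Consequently
\[
\E\fro{\bar S}^2\le\frac2r\E|m|^2+\frac1{r^2}\Lp m4^2\Lp{B^\T m}4^2\lesssim\frac{d\kappa+d\kappa^2}r.
\]
Finally, $\kappa\ge1$ because $\sigma\le1$.
\end{proof}

Theorem~\ref{thm:lower} follows by substituting Lemma~\ref{lem:fisher} into Lemma~\ref{lem:vt}.

\begin{proof}[Proof of Corollary~\ref{cor:common}]
Fix the seed, draw $\beta\sim\cN(0,\tau^2I_d)$, and assume that the risk is finite. Integration by parts under the posterior given the raw data yields
\[
d=\E\Big\langle\tilde\beta-\beta,\ \sum_iX_i^\T w_i/\sigma^2-\beta/\tau^2\Big\rangle.
\]
By conditioning, we may replace $X_i^\T w_i/\sigma^2$ by the vector $m_i$ of the previous proof. These vectors are centered and independent of each other and of $\beta$. So $d^2\le\E|\tilde\beta-\beta|^2\,(CNd\,\kappa(b^+)+d/\tau^2)$. Average over the seed and let $\tau\to\infty$.
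\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The vectors $u_i$ in Algorithm~\ref{alg} are i.i.d., and we drop the index when possible. Their law is equivariant: for orthogonal $G$, the map $(X,Q,\beta)\mapsto(XG^\T,GQ,G\beta)$ preserves the law of $(X,Q)$, fixes $XQ$ and $Y$, and sends $u$ to $Gu$. Put $\bar\beta=\beta/|\beta|$ and $\alpha=\E\ip u{\bar\beta}^2$.

\begin{lemma}\label{lem:pca}
If $d\alpha>1$, then $\E\op{\sin\Theta(\hat\cB,\cB)}^2\lesssim\rho(d\alpha-1)$.
\end{lemma}

\begin{proof}
By equivariance, $\E[uu^\T\mid\beta]$ is a combination of $I$ and $\bar\beta\bar\beta^\T$ with coefficients depending only on $|\beta|$. Averaging gives
\[
\E[uu^\T]=\lambda P_\cB+\mu I,\qquad\lambda=\frac{d\alpha-1}{(d-1)r},\qquad\mu=\frac{1-\alpha}{d-1}\le\frac1d.
\]
Put $\nu=\lambda+\mu$. The law of $u$ is invariant under separate orthogonal maps of $\cB$ and $\cB^\perp$. So $u_i=a_ip_i+a_i'z_i$, where $p_i$ and $z_i$ are uniform unit vectors in these spaces, independent of each other and of $(a_i,a_i')\in[0,1]^2$.

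Condition on the $a_i$. Bernstein's inequality and a $1/4$-net of the sphere of $\cB$ show that, with probability at least $1-2e^{-x}$,
\[
\Big\|\sum_ia_i^2(p_ip_i^\T-P_\cB/r)\Big\|_2\lesssim\frac1r\Big(\sqrt{(r+x)\textstyle\sum_ia_i^4}+r+x\Big).
\]
Since $\E a_i^4\le\E a_i^2=r\nu$, this norm has second moment $O(N\nu+1)$. Also, $\sum_ia_i^2/r$ has variance at most $N\nu$. The same argument applies to the diagonal block on $\cB^\perp$.

For the off-diagonal block, condition on everything except the $z_i$. For fixed unit vectors $y,y'$, the sum $\sum_ia_ia_i'\ip{p_i}y\ip{z_i}{y'}$ is sub-Gaussian with variance proxy $C\op{\sum_ia_i^2p_ip_i^\T}/(d-r)$. A union bound over at most $12^d$ pairs of net points gives
\[
\E\Big\|\sum_ia_ia_i'z_ip_i^\T\Big\|_2^2\lesssim\E\Big\|\sum_ia_i^2p_ip_i^\T\Big\|_2\lesssim N\nu+1.
\]
By \eqref{eq:dk}, the risk is at most a constant times
\[
\frac{N\nu+1}{N^2\lambda^2}\le\frac1{N\lambda}+\frac1{Nd\lambda^2}+\frac1{N^2\lambda^2}.
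\]
If $N\lambda\ge1$, the last term is at most the first. Otherwise the claim is trivial.
\end{proof}

\begin{lemma}\label{lem:zero}
If $\ell=0$ and $T\ge2$, then $d\alpha-1\gtrsim\min\{\kappa(0),n\}$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:law}, and put $h=|\Pi\bar\beta|^2$ and $\theta^2=h|\beta|^2\chi_k^2/\sigma^2$. Choose a basis of the range of $\Pi$ whose first vector lies along $\Pi\beta$. Then, for independent standard normal $g_1,\dots,g_n$,
\[
\ip u{\bar\beta}^2=h\,\frac{(\theta+g_1)^2}{(\theta+g_1)^2+g_2^2+\dots+g_n^2}.
\]
The variable $(\theta+g_1)^2$ is chi-squared with $1+2K$ degrees of freedom, where $K$ is Poisson with mean $\theta^2/2$. So $\alpha=\E[h(1+2K)/(n+2K)]$. Since $\E h=n/d$,
\[
\alpha-\frac1d=\frac{n-1}n\,\E\frac{2hK}{n+2K}=\frac{n-1}n\,\E\frac{h\theta^2}{n+2+2K}\ge\frac12\,\E\frac{h\theta^2}{n+2+\theta^2}.
\]
The last two steps use the Poisson identity $\E[Kf(K)]=\E K\cdot\E f(K+1)$ and Jensen's inequality, given $(h,\theta)$.

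The independent variables $h$, $|\beta|^2$ and $\chi_k^2$ have second moments at most three times their squared means. By the Paley--Zygmund inequality, all three exceed half their means with probability at least $12^{-3}$. Hence $d\alpha-1\gtrsim\min\{n,nk/(d\sigma^2)\}$. Finally, $nk/d\ge\frac12\min\{T,k\}$: this is clear for $T\ge d$, and otherwise $T+k=d+1$.
\end{proof}

\begin{lemma}\label{lem:bits}
If $k<\ell\le d/3200$, then $d\alpha\gtrsim\min\{\ell/\sigma^2,d\}$.
\end{lemma}

\begin{proof}
The vector $u$ lies along $(I-P_\cW)\Pi\beta+\eta$, where $\Pi=X^\dagger X$ and $\eta=(I-P_\cW)X^\dagger w$. By rotation invariance, $|P_\cW\bar\beta|^2$ and $|(I-\Pi)\bar\beta|^2$ have means at most $\ell/d$. With probability at least $0.99$ both are at most $1/16$, and then $\ip{(I-P_\cW)\Pi\bar\beta}{\bar\beta}\ge1/2$.

Write $X^\dagger w=\sigma\sum_{j\le n}g_jv_j/\tilde s_j$, where the $v_j$ are right singular vectors and the $g_j$ are independent standard normals given $(X,Q)$. By construction, $|(I-P_\cW)v_j|\le\min\{1,j/\ell\}$. The terms with $j\le4$ contribute at most $6|X^\dagger w|/\ell$ to $|\eta|$, and $|X^\dagger w|\lesssim\sigma\sqrt d$ with probability at least $0.99$ by Lemma~\ref{lem:law}. By \eqref{eq:svlow}, the other terms have expected squared norm at most
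\[
C\sigma^2\sum_{j\ge5}\frac d{j^2}\min\Big\{1,\frac{j^2}{\ell^2}\Big\}\lesssim\frac{\sigma^2d}\ell.
\]
So $|\eta|^2\lesssim\sigma^2d/\ell$ with probability at least $0.98$.

Also, $|\beta|\ge c$ with probability at least $0.99$, and $\ip\eta\beta\ge0$ with probability at least $1/2$ by the symmetry of $w$. All these events hold together with probability at least $0.46$, and then
\[
\ip u{\bar\beta}^2\ge\frac{|\beta|^2}{4(|\beta|+|\eta|)^2}\gtrsim\min\Big\{1,\frac\ell{d\sigma^2}\Big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\kappa_*=\min\{\kappa(b),n\}$. By Lemma~\ref{lem:pca}, it suffices to choose $\ell$ with $d\alpha-1\gtrsim\kappa_*$. Put $\ell_*=\lfloor\min\{b/(4d),d/3200\}\rfloor$. Since $T\le d+k$, we have $\min\{T,k+b/d\}\lesssim k+\ell_*$.

If $\ell_*\le k$, then $\kappa(b)\lesssim\kappa(0)$, and $\ell=0$ works by Lemma~\ref{lem:zero}. The same choice works if $\kappa_*$ is below a large universal constant, because $\kappa(0)\ge1$. In the remaining case take $\ell=\ell_*$. Lemma~\ref{lem:bits} gives $d\alpha\ge c\kappa_*\ge2$, so $d\alpha-1\ge c\kappa_*/2$.
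\end{proof}

\end{document}
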